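# REHEARSAL ON STACKS: THE TOKEN COST OF INTERRUPTIBLE PUSHDOWN UPDATES IN ONE-LAYER TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent construction updates a stack of depth $D$ with three attention layers by rewriting the whole stack after each operation. We ask how little a single layer can write if it chooses its own scratch format. We consider finite-precision models that report each popped symbol and tolerate a fixed number $g\ge1$ of interruptions by irrelevant tokens. Let $\Gamma$ be a non-unary stack alphabet, $V$ the vocabulary size, and $S$ the model size including the vocabulary. For polynomial context length and under mild conditions on $V$ and $S$, the optimal worst-case number of generated tokens per operation is

$$\Theta\!\left(1+\frac{\log|\Gamma|\,\log D}{\log V\,\log S}\right).$$

With a fixed vocabulary and polylogarithmic size, this is $\Theta(\log D/\log\log D)$. The lower bound allows arbitrary positional encodings, arbitrary decoders, encoded scratch text, and error probability $1/3$. It counts tokens on an input where no interruption occurs.

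## 1 INTRODUCTION

A Transformer that maintains state in its context pays for that state in layers and in generated tokens. *Work on Stacks* (Anonymous, 2027) gives one point of this trade-off for pushdown memory. Its construction has three attention stages and writes a complete snapshot, up to $D+2$ tokens, after every operation. Its experiments also show that learned updates can be sensitive to position shifts and irrelevant context.

With two layers, snapshots can be dropped altogether. One layer counts the depth, and the next retrieves the latest symbol pushed at that depth, following Yao et al. (2021). This method is unavailable to a single layer, whose query depends only on the current position and token. A single layer must instead keep the symbols it will soon need in places where its future queries will look.

We determine the cost of doing so when the model must also tolerate irrelevant context, in the form of a fixed number $g\ge1$ of blocks of filler tokens between operations. For finite-precision one-layer models, a fixed non-unary alphabet, and polynomial context length at least $D^2$, we prove three things:

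- **Short responses suffice.** A model with a fixed vocabulary and polylogarithmic size maintains the stack exactly with $O(\log D/\log\log D)$ tokens per operation.
- **No scratch format does better.** Every such model whose responses have polylogarithmic length generates $\Omega(D\log D/\log\log D)$ tokens in expectation while popping $D$ random symbols without interruption.
- **Constant response length has an intermediate price.** For a large enough constant number of tokens per operation, the least model size, counting the vocabulary, is $2^{\Theta(\sqrt{\log D})}$.

The earlier lower bounds on scratch length that we know for one-layer softmax models are at most linear in the input length. They therefore allow a constant number of tokens per operation. Our argument goes further by adding up a separate cost at each time scale. Appendix B discusses earlier work.

## 2 REPRESENTING A STACK WITH ONE LAYER

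### 2.1 AN INTERRUPTIBLE STACK TASK

Let $|\Gamma|\ge2$. Logarithms have base two. A transcript $w_0,w_1,\dots$ starts with BOS and an empty stack. The environment supplies one operation token, $\mathsf{PUSH}_x$ or $\mathsf{POP}$. The model then generates a *response*, which ends at its first *answer token*. The correct answer is $\mathsf{OUT}_x$ if the operation removed $x$, and $\mathsf{OK}$ otherwise. Popping the empty stack leaves it empty. Tokens before the answer are unconstrained.

Before an operation, the environment may insert a block of filler tokens $\#$. We call such a block an *interruption*. The model generates nothing during it.

The vocabulary has $V$ tokens, and the context has $N$ positions. At position $q$, each of the $H$ heads of a *one-layer model* computes

$$o_h=\frac{\sum_{i\le q}e^{\sigma_h(q,w_q,i,w_i)}\,v_h(i,w_i)}{\sum_{i\le q}e^{\sigma_h(q,w_q,i,w_i)}},\qquad v_h(i,w_i)\in[-1,1]^m. \tag{1}$$

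The functions $\sigma_h$ and $v_h$ are arbitrary, which covers absolute, relative, and rotary positions. The next token is an arbitrary, possibly randomized, function of $q$, $w_q$, and the head outputs.

*Precision* $p$ means that each output coordinate may be perturbed by up to $2^{-p}$ before decoding. We take $p$ to be an integer at least $\log(NV)$, and define the *size* as

$$S=VHmp.$$

The model *maintains the stack with cap $c$ under $g$ interruptions* if the following holds on every input with depth at most $D$ and at most $g$ interruptions. As long as the transcript fits in the context, every response has at most $c$ tokens, and each answer is correct with probability at least $2/3$. The environment may choose perturbations and filler lengths after seeing the transcript so far.

### 2.2 A CONSTRUCTIVE SOLUTION

**Theorem 1 (Rehearsal suffices).** *Fix $g\ge0$. Let $V\ge4|\Gamma|+4g+14$, let $b$ be a positive multiple of $8$, and put $k=\lceil\log_b(4D)\rceil$. For every $N$, some deterministic one-layer model maintains the stack without error under $g$ interruptions, with*

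$$c=O\!\left(1+\frac{k\log|\Gamma|}{\log V}\right),\qquad H=O(k^2b^2),\qquad m=2,\qquad p=O(\log(NV)).$$

*The constants depend only on $g$. All scores are inner products in dimension two, and the decoder runs in time polynomial in $S$.*

The model divides the stack into pages of constant length. It keeps $k$ windows around the top, with widths $b,b^2,\dots,b^k$ pages. Each response repeats one page from each window.

The position of the response determines which residue class of pages is repeated. A head can therefore find the few earlier copies that might be relevant without knowing the depth, and the decoder chooses among them. An interruption changes the phase of this cycle, but a fixed number of interruptions delays each residue by only a constant factor. Appendices A.1 and A.2 give the proof.

## 3 THE COST OF KEEPING STATE ACCESSIBLE

### 3.1 EVERY TIME SCALE REQUIRES ITS OWN TOKENS

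**Theorem 2 (Rehearsal is necessary).** *Suppose a one-layer model of size $S$ maintains the stack with cap $c$ under one interruption, and $N>3D(c+1)$. Push $D$ independent uniform symbols and then pop them all, with no interruption. The expected number of tokens generated during the pops is at least*

$$\frac{D\log|\Gamma|}{50\log V}\left\lfloor\frac{\log D}{\log(400cS)}\right\rfloor. \tag{2}$$

The cap appears only inside a logarithm. Allowing occasional responses of polylogarithmic length therefore does not remove the cost.

To see the idea, fix a short range of positions late in the context. At any moment, an interruption could move the model to those positions, where it must pop $n$ symbols. The queries there see the earlier transcript through a summary of $O(cSn)$ bits. This summary must always predict the top $n$ symbols. Over a much longer period, almost all of that information has to enter through generated tokens. The proof shows that these requirements add up across geometrically spaced values of $n$ (Appendix A.3).

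### 3.2 DEPTH, ALPHABET SIZE, AND MODEL SIZE

**Corollary 3 (Tight trade-off).** *Fix $g\ge1$ and $C\ge2$. Let $D$ be sufficiently large, and suppose*

$$D^2\le N\le D^C,\qquad 4|\Gamma|+4g+14\le V\le D,\qquad S\ge(V\log D)^4.$$

*Among one-layer models with vocabulary size $V$ and size at most $S$, the least cap under $g$ interruptions is*

$$\Theta\!\left(1+\frac{\log|\Gamma|\,\log D}{\log V\,\log S}\right), \tag{3}$$

*with constants depending only on $g$ and $C$.*

Appendix A.4 derives the corollary and the following three cases. In each, the alphabet is fixed and the other fixed quantities are sufficiently large constants.

| Vocabulary | Constraint | Optimum |
|---|---|---|
| Fixed | Size $(\log D)^a$, with $a$ fixed | Cap $\Theta(\log D/\log\log D)$ |
| Fixed | Fixed cap $c$ | Size $D^{\Theta(1/c)}$ |
| Unrestricted | Fixed cap | Size $2^{\Theta(\sqrt{\log D})}$ |

## 4 DISCUSSION AND CONCLUSION

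A complete snapshot is far longer than one attention layer needs in order to run a stack. The layer must nevertheless keep rewriting information that is already in its context. Equation 3 gives the amount up to a constant factor.

The results have three limits.

1. The interface differs from that of Anonymous (2027). Our model reports popped symbols and chooses its own scratch text. It also uses residues of the position as features, and a larger decoder.
2. The lower bound needs finite precision and tolerance of one interruption. We do not determine the optimal cap for models that are never interrupted, although Theorem 1 applies to them.
3. The constants in Theorem 1 grow with $g$, so the bounds match only for a fixed number of interruptions.

## AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been machine-checked.

## A CONSTRUCTION AND PROOFS

### A.1 SERIALIZATION AND THE OUTPUT RULE

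Put $G=g+1$ and $K=8G$. Number the operations $t=1,2,\dots$, and let $d_t$ be the depth after operation $t$.

**Pages and windows.** Imagine a tape indexed by the integers, initially filled with one fixed symbol. A push at time $t$ writes cell $d_t$. A pop leaves the tape unchanged. Page $a$ consists of cells $Ka,\dots,Ka+K-1$, and the current page is $\pi_t=\lfloor d_t/K\rfloor$.

For each level $1\le i\le k$, define

$$u_i=b^i/4,\qquad z_i(t)=\lfloor\pi_t/u_i\rfloor,\qquad W_i(t)=\big[(z_i(t)-2)u_i,\ (z_i(t)+2)u_i\big).$$

The window $W_i(t)$ has $b^i$ pages. It contains every page within distance $u_i$ of $\pi_t$, and all its pages are within distance $3u_i$. The depth changes by at most one per operation, so

$$|t-t'|\le Gb^i\quad\Longrightarrow\quad|\pi_t-\pi_{t'}|\le u_i/2. \tag{4}$$

**Records.** Each operation $t$ receives a frame number $f_t$, defined below. Its *record* contains:

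- the operation, including whether it was a pop of the empty stack;
- for each level $i$, the tag $z_i(t)\bmod3$;
- for each level $i$, the contents after operation $t$ of the unique page $a\in W_i(t)$ with $a\equiv f_t\pmod{b^i}$.

We encode a record with a fixed number $B=O(k\log|\Gamma|)$ of bits.

**Frames and runs.** A record token carries $\lambda=\lfloor\log(V/(2G))\rfloor\ge1$ bits and a *run index* in $\{0,\dots,g\}$. There are at most $V/2$ record tokens. The other tokens, including a padding token, number $2|\Gamma|+5\le V/2$.

Let $F=\lceil B/\lambda\rceil+2$. Frame $f$ consists of positions $fF,\dots,(f+1)F-1$. After operation $t$, the model pads until the next free position starts a frame, and this frame is $f_t$. It then writes the record in $F-2$ tokens, followed by the answer. Each response has fewer than $2F$ tokens. Since $\lambda=\Omega(\log V)$, this gives the cap in Theorem 1.

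Without an interruption, the next operation occupies the last position of the frame, so $f_{t+1}=f_t+1$. The used frames therefore form at most $G$ *runs* of consecutive numbers. The run index of a record token is the number of its run. Any $Gn$ consecutive operations include $n$ consecutive operations from one run. Hence

$$\text{the frames of any }Gn\text{ consecutive operations cover all residues modulo }n. \tag{5}$$

**Visible records.** At time $t$, call an earlier operation $t'$ *$i$-visible* if

$$t-t'\le Gb^{i+1}\qquad\text{and}\qquad f_{t'}\equiv f_t\pmod{b^{i-1}}.$$

In particular, all of the previous $Gb^2$ operations are $1$-visible.

**Lemma 4.** *The record and answer for operation $t$ can be computed from that operation, $d_{t-1}$, $t$, $f_t$, and the times, frame numbers, and records of the $i$-visible operations for $1\le i\le k$.*

*Proof.* **Identifying the copies.** The given data determine $d_t$ and each $z_i(t)$. Fix $i$, and list $t$ and the $i$-visible times in decreasing order. By (5), neighbors in the list differ by at most $Gb^{i-1}$. By (4), their values of $z_i$ differ by at most one. The tags modulo three therefore determine $z_i$ along the whole list.

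Together with the frame numbers, these values identify the page stored at level $i$ in each $i$-visible record. Call these entries *visible copies*. The $1$-visible records also give the last $Gb$ operations. Working backward from $d_t$ gives the cells that those operations wrote.

**Recovering a page.** For level $j\ge1$ of the new record, we need a page $a$ with $a\equiv f_t\pmod{b^j}$ and $|a-\pi_t|\le3u_j$. To answer a pop, we need the page containing cell $d_t+1$. It satisfies $|a-\pi_t|\le1$, and we treat it as the case $j=0$.

Take the latest visible copy of page $a$, or its initial contents if there is none. Then replay those pushes among operations $t-Gb+1,\dots,t$ that came after the copy.

This gives the right contents if no push wrote to page $a$ at a time at most $t-Gb$. Otherwise, let $s\le t-Gb$ be the time of the last such push. It suffices to find a visible copy of $a$ made at a time in $[s,t-1]$. Put $\ell=\min(j+1,k)$.

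*Case 1: $t-s\ge Gb^\ell$.* By (5), some $t'\in[t-Gb^\ell,t-1]$ has $f_{t'}\equiv a\pmod{b^\ell}$.

- If $j<k$, then $|a-\pi_t|\le u_\ell/2$ because $b\ge8$. Equation 4 gives $|a-\pi_{t'}|\le u_\ell$.
- If $j=k$, the same bound holds because $a=\pi_s$ and $\pi_{t'}$ both lie in $[0,D]$, and $u_k\ge D$.

Thus record $t'$ stores page $a$ at level $\ell$. Since $\ell-1\le j$, we have $f_{t'}\equiv a\equiv f_t\pmod{b^{\ell-1}}$. So $t'$ is $\ell$-visible.

*Case 2: $Gb^i\le t-s<Gb^{i+1}$ for some $1\le i<\ell$.* By (5), some $t'\in[s,s+Gb^i-1]$ has $f_{t'}\equiv a\pmod{b^i}$. Since $\pi_s=a$, Equation 4 gives $a\in W_i(t')$. Record $t'$ therefore stores $a$ at level $i$. It is $i$-visible because $0<t-t'<Gb^{i+1}$ and $i\le j$.

These cases cover every $t-s\ge Gb$. ∎

### A.2 PROOF OF THEOREM 1

It remains to supply the inputs of Lemma 4 with one attention layer.

**Selection.** Let $\chi_i\in\{0,1\}$ and $\rho_i\in\mathbb Z$ be functions of the key's position and token $(i,w_i)$. Let $\rho\in\mathbb Z$ be a function of the query position. Consider the score

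$$\beta\big[N\big(\chi_i-(\rho_i-\rho)^2\big)+i\big],\qquad\beta=\ln(8N^2V). \tag{6}$$

After dropping a term that depends only on the query, this is the inner product of $(\rho,1)$ with a two-dimensional key.

The bracketed integers are distinct for distinct $i$. If some key has $\chi_i=1$ and $\rho_i=\rho$, the latest such key has the largest score. All other keys together receive weight at most $Ne^{-\beta}=1/(8NV)$.

Number the tokens $0,\dots,V-1$, use the value $(i/N,w_i/V)$, and set $p=\lceil\log(8NV)\rceil$. Leakage and perturbation total at most $1/(4NV)$, so rounding recovers the top-scoring pair $(i,w_i)$ exactly. The decoder can check whether this pair matches, and so detects when no match exists. Replacing the final $i$ in (6) by $N-1-i$ selects the earliest match instead.

**Control information.** One head selects the latest operation token. Its position determines $f_t$ and whether padding is still needed.

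A uniform head uses value $+1$ on push tokens, $-1$ on $\mathsf{OUT}$ tokens, and $0$ elsewhere. Multiplying its output by $q+1$ and rounding gives $d_{t-1}$, plus one if the current operation is a push.

For each run index, two heads select the earliest and latest record tokens with that index. These determine which frames have been used. They therefore give $t$, the time of every earlier frame, and the run index of the current frame.

**Record retrieval.** While the model writes a record or an answer, $f_t=\lfloor(q+1)/F\rfloor$ is a function of the query position. Put $\mu_i=2Gb^{i+1}$. We use one head for each choice of level $i$, run index $e$, offset $0\le o<F-2$, and integer $0\le n<2Gb^2$. This head selects the latest record token that has run index $e$, lies at offset $o$ in its frame, and has frame number congruent to

$$f_t+nb^{i-1}\pmod{\mu_i}.$$

An $i$-visible frame belongs to one of these residue classes. At most $Gb^{i+1}<\mu_i$ frames follow it in its run, so it is the latest frame of that run in its class. Every token of its record is thus returned. The decoder knows the time of each returned frame and discards those that are not visible.

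**Decoding and induction.** Suppose the transcript so far has the prescribed form. The decoder emits padding if padding is due. Otherwise it applies Lemma 4 and emits the token for the next offset. The transcript keeps its prescribed form, so every answer is correct by induction.

There are $O(kFb^2)$ heads, and $F=O(k)$ because $|\Gamma|\le V$. The decoder only sorts the retrieved entries, performs integer arithmetic, and replays at most $Gb$ operations. This takes time polynomial in $S$. ∎

### A.3 PROOF OF THEOREM 2

Write $\operatorname{Ent}$ for Shannon entropy. We use two standard facts (Cover & Thomas, 2006).

1. A random word $Y$ from a prefix-free set over $V$ letters satisfies $\operatorname{Ent}(Y)\le\mathbb E|Y|\log V$.
2. Suppose $X\in\Gamma$ can be guessed from $Z$ and independent randomness with error at most $1/3$. With $h_2$ the binary entropy, Fano's inequality gives

$$\operatorname{Ent}(X\mid Z)\le h_2(1/3)+\tfrac13\log(|\Gamma|-1)\le0.92\log|\Gamma|. \tag{7}$$

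The last step uses $h_2(1/3)<0.919$ when $|\Gamma|=2$, and $0.919/\log3+1/3<0.92$ otherwise.

Let $X_1,\dots,X_D$ be independent and uniform on $\Gamma$. In the *main run*, push $X_D,\dots,X_1$ and then pop $D$ times, with no interruption or perturbation. Let $Y_t$ be the response to the $t$-th pop, whose correct answer is $\mathsf{OUT}_{X_t}$. Interval subscripts denote tuples.

**Lemma 5.** *For all $0\le s\le D$ and $1\le n\le D$, there is a function $M$ of the main-run transcript up to the end of the first $s$ pops such that $\operatorname{Ent}(M)\le16cSn$ and*

$$\operatorname{Ent}\big(X_{(t,t+n]}\mid M,Y_{(s,t]}\big)\le0.92\,n\log|\Gamma|\qquad\text{for every }s\le t\le D-n. \tag{8}$$

The same $M$ serves every $t$. This lemma is the only place where the interruption is used.

*Proof.* **The summary.** Put $Q=1+2D(c+1)$. The main run lies before position $Q$. Call its part up to the end of the first $s$ pops the *prefix*.

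Consider each triple consisting of a head, a query position in $[Q,Q+n(c+1))$, and a query token. For this triple, store the position and token of a top-scoring key in the prefix. This pair determines its score $\sigma^*$.

Also store the prefix's contributions to the numerator and denominator of (1), multiplied by $e^{-\sigma^*}$ and rounded to the nearest multiples of $2^{-p}$. These are $m+1$ numbers in $[-N,N]$, so each takes at most $3p$ bits.

Let $M$ consist of these data and the length of the prefix. Each triple costs at most $p+3p(m+1)\le7mp$ bits, and there are at most $2cnVH$ triples. Thus

$$\operatorname{Ent}(M)\le p+14cSn\le16cSn.$$

**The interrupted run.** Fix $t$. Follow the main run through $t$ pops, insert filler up to position $Q-1$, and then issue $n$ more pops. This input has at most one interruption, and the transcript fits in the context because $N>3D(c+1)$.

We simulate its last $n$ responses from $M$ and $Y_{(s,t]}$. These data determine every token between the prefix and position $Q$, together with its position. At each later query, add the exact contributions of all tokens after the prefix, multiplied by $e^{-\sigma^*}$, to the stored sums.

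Let $A$ be a coordinate of the true scaled numerator and $Z$ the true scaled denominator. Let $\tilde A$ and $\tilde Z$ be the simulated values. Each differs from its true value by at most $2^{-p-1}$. We have $|A/Z|\le1$, and $\tilde Z\ge1$ because the top-scoring prefix key contributes $1$. Therefore

$$\left|\frac{\tilde A}{\tilde Z}-\frac AZ\right|\le\frac{|\tilde A-A|+|A/Z|\,|Z-\tilde Z|}{\tilde Z}\le2^{-p}.$$

This is an allowed perturbation. Apply the decoder, using fresh randomness, and continue token by token. For each $1\le r\le n$, the $r$-th simulated answer identifies $X_{t+r}$ with probability at least $2/3$. Equation 7 and subadditivity give (8). ∎

**One time scale.** Put $R=400cS$. For an interval of pops $I=(s,t]$, define

$$e(I)=\operatorname{Ent}\big(Y_I\mid X_{\le t}\big).$$

This measures what the responses in $I$ contain beyond the symbols popped by the end of $I$.

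Let $J=(s,s+Rn]\subseteq(0,D]$. Split it into the intervals $I_r=(t_{r-1},t_r]$, where $t_r=s+rn$ and $1\le r\le R$. Since the symbols are independent,

$$\operatorname{Ent}\big(X_J,Y_J\mid X_{\le s}\big)=Rn\log|\Gamma|+e(J). \tag{9}$$

To bound the left side from above, adjoin the variable $M$ given by Lemma 5 for $s$ and $n$. Apply the chain rule in the order

$$M,\ X_{I_1},\ Y_{I_1},\ X_{I_2},\ Y_{I_2},\ \dots,\ X_{I_R},\ Y_{I_R}.$$

Dropping some of the conditioning in each term gives

$$\begin{aligned}\operatorname{Ent}\big(X_J,Y_J\mid X_{\le s}\big)&\le\operatorname{Ent}(M)+\sum_{r=1}^R\operatorname{Ent}\big(X_{I_r}\mid M,Y_{(s,t_{r-1}]}\big)+\sum_{r=1}^Re(I_r)\\&\le16cSn+0.92\,Rn\log|\Gamma|+\sum_{r=1}^Re(I_r).\end{aligned}$$

Now $16cSn=0.04\,Rn\le0.04\,Rn\log|\Gamma|$. Comparing with (9) yields

$$\sum_{r=1}^Re(I_r)-e(J)\ge\frac{|J|\log|\Gamma|}{25}. \tag{10}$$

**Adding the scales.** Let $\kappa=\lfloor\log D/\log R\rfloor$ and $T=R^\kappa\lfloor D/R^\kappa\rfloor$, so that $T\ge D/2$. For $0\le j\le\kappa$, partition $(0,T]$ into consecutive intervals of length $R^j$. Let $E_j$ be the sum of $e(I)$ over this partition. Summing (10) gives

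$$E_j-E_{j+1}\ge\frac{T\log|\Gamma|}{25}\qquad(0\le j<\kappa).$$

Since $E_\kappa\ge0$, we obtain $E_0\ge\kappa D\log|\Gamma|/50$.

A response ends at its first answer token, so the possible responses form a prefix-free set. Hence

$$E_0\le\sum_{t\le T}\operatorname{Ent}(Y_t)\le\log V\sum_{t\le D}\mathbb E|Y_t|.$$

The two bounds on $E_0$ prove (2). ∎

### A.4 PROOF OF COROLLARY 3

**Upper bound.** The model of Theorem 1 has size $O(Vb^2\log^3D)=O(b^2S^{3/4})$. Choose a positive multiple of eight with $b=\Theta(S^{1/9})$. For large $D$ the size is at most $S$. Moreover $k=O(1+\log D/\log S)$ and $\log|\Gamma|\le\log V$. This gives the upper bound in (3).

**Lower bound.** If $c\ge\log D$, there is nothing to prove. Otherwise $c\le S$, and $N>3D(c+1)$ for large $D$. The pops generate at most $cD$ tokens, so Theorem 2 gives

$$c\ge\frac{\log|\Gamma|}{50\log V}\left(\frac{\log D}{\log(400S^2)}-1\right).$$

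Together with $c\ge1$, this gives the lower bound in (3). ∎

**The three cases.** The first row of the table is (3) with $V$ fixed. For a fixed cap $c$ and large $D$, Theorem 2 gives $\log V\log S=\Omega(\log D/c)$, with no further condition on $V$ or $S$.

If $V$ is fixed, this forces $S\ge D^{\Omega(1/c)}$, and (3) shows that size $D^{O(1/c)}$ suffices. If $V$ is unrestricted, then $V\le S$ forces $\log S=\Omega(\sqrt{\log D})$. Taking $V=2^{\lceil\sqrt{\log D}\rceil}$ and $S=V^5$ in (3) gives a constant cap.

## B RELATED WORK

**Constructed state updates.** Anonymous (2027) gives the snapshot construction that prompted our question. Equation 6 combines its recency and squared-distance scores, and Yang et al. (2024) analyze selectors of the same kinds. Li & Wang (2025) simulate Turing machines with a number of tokens per step that is an arbitrarily small power of the space. Li et al. (2026) simulate word RAM programs with polylogarithmic overhead using several layers. Our results give matching upper and lower bounds for one layer, on the interruptible stack task.

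**Lower bounds on attention and scratch length.** Summarizing a prefix by its softmax numerator and denominator is a standard step (Peng et al., 2024; Sanford et al., 2024). Wen et al. (2026) show that one layer with shift-invariant positions cannot copy exactly. Scratch length has been bounded below for one softmax layer (Peng et al., 2024), for hard attention (Barceló et al., 2025; Amiri et al., 2025), and for bandwidth-limited models (Tomlinson et al., 2026). Those results concern problems whose whole input is supplied first, so they are not formally comparable with ours. The new steps here are to reuse one summary at all later times and to add the resulting costs across scales.

**Hierarchical memory.** Windows of geometrically increasing size go back to Hennie & Stearns (1966) and Pippenger & Fischer (1979). Repeating their contents cyclically resembles pyramid broadcasting (Viswanathan & Imielinski, 1996). Pippenger & Fischer (1979) and Jacob et al. (2019) prove logarithmic lower bounds for oblivious stacks. Those bounds charge for every memory access, whereas Theorem 2 charges only for generated tokens and lets each head average over the entire transcript. Our use of separated time scales follows the chronogram method (Fredman & Saks, 1989). The ordered chain rule is in the spirit of the acyclic bound for index coding (Bar-Yossef et al., 2011).
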